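# A short proof of the reward-loss bound for POMDPs with imprecise parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study gives a short proof of the theorem of Itoh and Nakamura on the reward lost by a quasi-optimal policy in a partially observable Markov decision process with imprecise parameters. First, we prove a stronger bound by evaluating the true return of a policy at the agent's own beliefs. One estimate for a single time step then replaces the seven lemmas of the original proof. Second, we deduce the original bound. Its printed statement omits a factor of two that appears in its proof. We obtain the bound with this factor for every discount factor $\gamma$, and the printed bound for every $\gamma\ge 1/15$. Last, a two-state example shows that the printed bound is false for every $\gamma<1/15$.

*Keywords:* POMDP; Imprecise parameters; Second-order beliefs; Reward loss

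## 1. Introduction

A partially observable Markov decision process (POMDP) describes an agent that acts on noisy information about a hidden state. In the tiger problem [5], for example, the agent listens for a tiger before opening one of two doors. Suppose that the accuracy of its hearing is known only to lie in $[0.84,0.86]$. It might predict what it will hear using 0.85, update its belief using 0.84 after a sound from the left, and update using 0.86 after a sound from the right. How much reward can it lose by planning in this way?

Itoh and Nakamura [4] formalized such planning in their theory of *POMDPs with imprecise parameters* (POMDPIPs), and called the resulting policies *quasi-optimal*. Their Theorem 1 bounds the loss. Its proof, the only one we know of, follows McAllester and Singh [9]. It bounds the error of one Bayes update, shows by induction that the expected belief error grows at most linearly in time, and converts belief errors into value errors.

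In this paper, we never compare the agent's beliefs with the correct ones. We take the true return of a policy from each hidden state and average it under the agent's belief. At the initial history, this average is the true value of the policy. At every history, it nearly satisfies the Bellman equation that the agent uses. The bound follows from these two facts, with no estimate for conditional distributions and no induction on belief errors.

The printed theorem needs a correction. The proof in [4] ends with the sum of two error terms, but the statement counts their common part only once. Our bound implies the inequality reached in that proof for all $\gamma$, and the printed inequality for $\gamma\ge1/15$. For smaller $\gamma$, the printed inequality is false.

The ingredients of our argument are known. The vectors of returns from hidden states are Sondik's $\alpha$-vectors [12]. Passing from one-step errors to value errors is the idea of the simulation lemma of Kearns and Singh [7]. Poupart and Boutilier [10] advocated measuring a belief approximation by its effect on value, charging each step only for the error it introduces. Hsu, Lee and Rong [3] used the Lipschitz continuity of the value function to bound the effect of merging nearby beliefs.

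Other studies compare the values of two POMDPs with nearby parameters [2,6,8,11]. They do not apply directly here, because the agent's updates need not come from a single model. In the example above, the two likelihoods used for a tiger on the left are 0.84 and 0.14, which do not sum to one. Our contribution is to handle such updates through the identity (9) below, and to determine the discount factors for which the printed theorem holds.

Section 2 recalls the definitions, and Section 3 states the bound and deduces the theorem of [4]. Section 4 concludes. The proof is in Appendix A, and the counterexample is in Appendix B.

## 2. POMDPIPs

The setting is that of [4, Section 3], in condensed notation.

### 2.1. Definition

Let $S$, $A$ and $\Theta$ be finite sets of states, actions and observations. Let $p_0$ be the initial distribution, $R(s,a,s')$ the reward, and $\gamma\in[0,1)$ the discount factor. Put
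$$R_{\max}:=\max_{s,a,s'}|R(s,a,s')|,\qquad V_{\max}:=\frac{R_{\max}}{1-\gamma}.$$
A *history* is a finite sequence of action-observation pairs. We write $H$ for the set of histories, $\emptyset$ for the empty history, and $h;\langle a,o\rangle$ for the extension of $h$ by one pair. A *policy* is a map $\mu:H\to A$.

A *model* is a pair $(T,O)$, where each $T(s,a,\cdot)$ is a distribution on $S$ and each $O(s',a,\cdot)$ is a distribution on $\Theta$. A POMDPIP specifies a nonempty set $M$ of models, either by an interval for each parameter (the *interval case*) or by a finite list for each distribution (the *point-set case*). In both cases, the smallest and largest specified values give entrywise bounds
$$0\le\underline T\le T\le\overline T,\qquad 0\le\underline O\le O\le\overline O\qquad\text{for all }(T,O)\in M.$$
Let $\epsilon^T_{\max}$ and $\epsilon^O_{\max}$ be the largest entries of $\overline T-\underline T$ and $\overline O-\underline O$, and put
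$$\delta:=|S|\epsilon^T_{\max},\qquad d:=\delta+|\Theta|\epsilon^O_{\max}+2|S||\Theta|\epsilon^T_{\max}\epsilon^O_{\max}.$$

A *second-order belief* is a probability measure $\beta$ on $M$. We write
$$K[\beta](s,a,s',o):=\int_M T(s,a,s')\,O(s',a,o)\,\mathrm d\beta(T,O).$$

### 2.2. Truly optimal policies

The true environment, called the *hypothetical POMDP*, has a correct second-order belief $b^M_h$ for each history $h$. After $h$, a model is drawn afresh from $b^M_h$ and governs one step. Thus, in state $s$, action $a$ produces the next state $s'$ and observation $o$ with probability $K[b^M_h](s,a,s',o)$.

The *value* of a policy $\mu$ in this process is
$$V^\mu:=E\Big\{\sum_{t\ge0}\gamma^tR(s_t,a_t,s_{t+1})\Big\},\qquad s_0\sim p_0.$$
A *truly optimal* policy $\mu^*$ maximizes $V^\mu$.

### 2.3. Quasi-optimal policies

The agent chooses arbitrary second-order beliefs $\hat b^M_{h,a,o}$ for updating and $\hat b^M_h$ for predicting. Its *first-order beliefs* are the distributions on $S$ given by $\hat b_\emptyset=p_0$ and
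$$\hat b_{h;\langle a,o\rangle}(s')\ \propto\ \sum_s\hat b_h(s)\,K[\hat b^M_{h,a,o}](s,a,s',o).\tag{1}$$
If the right-hand side vanishes for all $s'$, the new belief is arbitrary. The predicted rewards and observation probabilities are
$$\begin{aligned}
\hat\rho(h,a)&:=\sum_{s,s',o}\hat b_h(s)\,K[\hat b^M_h](s,a,s',o)\,R(s,a,s'),\\
\hat P(o|h,a)&:=\sum_{s,s'}\hat b_h(s)\,K[\hat b^M_h](s,a,s',o).
\end{aligned}\tag{2}$$
They define a discounted Markov decision process on $H$. The value of $\mu$ in that process is the bounded solution of
$$\hat V^\mu(h)=\hat\rho(h,a)+\gamma\sum_o\hat P(o|h,a)\,\hat V^\mu(h;\langle a,o\rangle),\qquad a=\mu(h).\tag{3}$$
A *quasi-optimal* policy $\hat\mu^*$ satisfies the Bellman optimality equations of that process. Equivalently [1], $\hat V^{\hat\mu^*}(h)\ge\hat V^\mu(h)$ for all $\mu$ and $h$.

## 3. Theoretical analyses

### 3.1. A bound on the reward loss

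**Theorem 1.** *Let $c:=\max\{1-2\gamma,0\}\,\delta+2\gamma d$. Every quasi-optimal policy satisfies*
$$V^{\mu^*}-V^{\hat\mu^*}\le\frac{2cR_{\max}}{(1-\gamma)^2}.\tag{4}$$

**Proof.** The proof is given in Appendix A. □

### 3.2. The bound of Itoh and Nakamura

Let $\hat V^\mu_{\max}:=\sup_{h\ne\emptyset}|\hat V^\mu(h)|$, and consider the inequality
$$V^{\mu^*}-V^{\hat\mu^*}\le\frac{k\big((1-\gamma)\delta+16\gamma d\big)R_{\max}+(1+15\gamma)\gamma d\big(\hat V^{\hat\mu^*}_{\max}+\hat V^{\mu^*}_{\max}\big)}{(1-\gamma)^2}.\tag{5}$$
Theorem 1 of [4] is printed as (5) with $k=1$. Its proof in Appendix C of [4] ends with the bound denoted there by $W^{\hat\mu^*}+W^{\mu^*}$, which is (5) with $k=2$.

**Corollary 1.** *Inequality (5) holds with $k=2$ for every $\gamma\in[0,1)$, and with $k=1$ for every $\gamma\in[1/15,1)$. In both cases, the term containing $\hat V^{\hat\mu^*}_{\max}+\hat V^{\mu^*}_{\max}$ can be deleted.*

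**Proof.** Put $C:=(1-\gamma)\delta+16\gamma d$. By (4), it suffices to show that $2c\le kC$. Clearly $c\le C$, which settles $k=2$. If $\gamma\ge1/2$, then $2c=4\gamma d\le C$. If $1/15\le\gamma\le1/2$, then $d\ge\delta$ gives
$$C-2c=12\gamma d-(1-3\gamma)\delta\ge(15\gamma-1)\delta\ge0.\qquad\square$$

The restriction on $\gamma$ is necessary.

**Proposition 1.** *For every $\gamma\in[0,1/15)$, inequality (5) with $k=1$ has a counterexample, in both the interval case and the point-set case.*

**Proof.** The example is given in Appendix B. □

We add two notes on the size of the bound.

First, the quantities $\hat V^\mu_{\max}$ can be as large as $V_{\max}$. The right-hand side of (5) then has order $dR_{\max}/(1-\gamma)^3$ as $\gamma\to1$, so (4) saves a factor of order $1/(1-\gamma)$.

Second, in the example of Appendix B, the ratio of the loss to the right-hand side of (4) tends to $1/\max\{1,2\gamma\}$ as the imprecision tends to zero. Thus (4) is asymptotically attained for $\gamma\le1/2$, and is within a factor of two of being attained for all $\gamma$.

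## 4. Conclusion

We derived the reward-loss bound for quasi-optimal policies from a single one-step estimate. The resulting bound is tighter than that of [4], and it yields the printed form of that bound for exactly the discount factors at which the printed form is true.

The proof uses only the entrywise bounds on $M$, so it also applies to model sets with constraints between the parameters. We have not determined the best constant for $\gamma>1/2$.

## Appendix A. Proof of Theorem 1

We first bound the error in the agent's estimate of the value of an arbitrary policy. We then apply this bound to $\mu^*$ and $\hat\mu^*$.

**Lemma 1.** *For every policy $\mu$, we have $|V^\mu-\hat V^\mu(\emptyset)|\le cV_{\max}/(1-\gamma)$.*

**Proof.** Let $\alpha_h(s)$ be the expected discounted reward of $\mu$ in the hypothetical POMDP started from history $h$ and state $s$. Define
$$F(h):=\sum_s\hat b_h(s)\,\alpha_h(s).$$
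Both $|\alpha_h(s)|$ and $|F(h)|$ are at most $V_{\max}$, and $F(\emptyset)=V^\mu$.

Fix $h$, put $a=\mu(h)$, and abbreviate $h;\langle a,o\rangle$ to $ho$. We estimate the amount by which $F$ fails to satisfy (3), namely
$$e(h):=F(h)-\hat\rho(h,a)-\gamma\sum_o\hat P(o|h,a)F(ho).$$
The three kinds of second-order belief give three arrays indexed by $(s,s',o)$:
$$\begin{aligned}
x&:=\hat b_h(s)\,K[b^M_h](s,a,s',o),\\
y&:=\hat b_h(s)\,K[\hat b^M_{h,a,o}](s,a,s',o),\\
z&:=\hat b_h(s)\,K[\hat b^M_h](s,a,s',o).
\end{aligned}$$
Below, unmarked sums run over $(s,s',o)$, $\|\cdot\|$ is the $L_1$ norm, and $R$ stands for $R(s,a,s')$. We have
$$F(h)=\sum x\,\big(R+\gamma\alpha_{ho}(s')\big),\tag{6}$$
$$\sum y\,\alpha_{ho}(s')=\sum y\,F(ho),\tag{7}$$
$$\hat\rho(h,a)+\gamma\sum_o\hat P(o|h,a)F(ho)=\sum z\,\big(R+\gamma F(ho)\big).\tag{8}$$
Eq. (6) follows by conditioning on the first step, and Eq. (8) follows from (2). For Eq. (7), fix $o$ and put $m:=\sum_{s,s'}y$. By (1), we have $\sum_s y=m\,\hat b_{ho}(s')$, also when $m=0$. Hence $o$ contributes $mF(ho)$ to each side.

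Subtracting (8) from (6) and using (7), we obtain
$$e(h)=\sum(x-z)R+\gamma\sum(x-y)\,\alpha_{ho}(s')+\gamma\sum(y-z)\,F(ho).\tag{9}$$

At each index, $x$, $y$ and $z$ all lie in the interval $[\hat b_h(s)\,\underline T\,\underline O,\ \hat b_h(s)\,\overline T\,\overline O]$. Its length is at most
$$\hat b_h(s)\big(\epsilon^T_{\max}\,\underline O(s',a,o)+\epsilon^O_{\max}\,\underline T(s,a,s')+\epsilon^T_{\max}\epsilon^O_{\max}\big).$$
These lengths sum to at most $d$, because $\sum_o\underline O\le1$ and $\sum_{s'}\underline T\le1$. The pairwise distances between three points of an interval add up to at most twice its length. Therefore
$$\|x-z\|+\|x-y\|+\|y-z\|\le2d.\tag{10}$$

Since $R$ does not depend on $o$, the first sum in (9) has absolute value at most $\eta R_{\max}$, where
$$\eta:=\sum_{s,s'}\Big|\sum_o(x-z)\Big|\le\|x-z\|.$$
We also have $\eta\le\delta$, because $\sum_ox$ and $\sum_oz$ are both $\hat b_h(s)$ times an average of $T(s,a,s')$ over $M$. Now (9), (10) and $R_{\max}=(1-\gamma)V_{\max}$ give
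$$|e(h)|\le\eta R_{\max}+\gamma(2d-\eta)V_{\max}=\big((1-2\gamma)\eta+2\gamma d\big)V_{\max}\le cV_{\max}.$$

Last, by (3) and the definition of $e(h)$,
$$F(h)-\hat V^\mu(h)=e(h)+\gamma\sum_o\hat P(o|h,a)\big(F(ho)-\hat V^\mu(ho)\big).$$
Thus the finite number $D:=\sup_h|F(h)-\hat V^\mu(h)|$ satisfies $D\le cV_{\max}+\gamma D$. Since $F(\emptyset)=V^\mu$, the lemma follows. □

Quasi-optimality gives $\hat V^{\hat\mu^*}(\emptyset)\ge\hat V^{\mu^*}(\emptyset)$. Hence, by Lemma 1,
$$V^{\mu^*}-V^{\hat\mu^*}\le\big(V^{\mu^*}-\hat V^{\mu^*}(\emptyset)\big)+\big(\hat V^{\hat\mu^*}(\emptyset)-V^{\hat\mu^*}\big)\le\frac{2cV_{\max}}{1-\gamma}.$$
This proves Theorem 1. □

## Appendix B. An example in which the printed bound fails

Let $S=A=\{+1,-1\}$, with a single observation, uniform $p_0$, and $R(s,a,s')=s'$. Fix $0<\epsilon\le1/2$. Under action $a$, the probabilities of changing state are specified by
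$$T(-a,a,a)\in[\epsilon,2\epsilon],\qquad T(a,a,-a)\in[0,\epsilon].$$
The probabilities of staying have the complementary intervals. For the point-set case, keep only the two endpoint distributions for each state and action. In both cases, $R_{\max}=1$, $\epsilon^T_{\max}=\epsilon$, $\epsilon^O_{\max}=0$ and $d=\delta=2\epsilon$.

Concentrate all the agent's second-order beliefs on the model in which the state always changes with probability $\epsilon$. Every $\hat b_h$ is then uniform, so $\hat\rho=0$ and $\hat V^\mu=0$ for every $\mu$. In particular, the policy $\hat\mu^*$ that always chooses $-1$ is quasi-optimal. The right-hand side of (5) with $k=1$ equals
$$\frac{(1+15\gamma)\delta}{(1-\gamma)^2}.\tag{11}$$

Concentrate the correct second-order beliefs on the model with $T(-a,a,a)=\delta$ and $T(a,a,-a)=0$. With a single observation, a policy is a fixed sequence of actions, and
$$E\{s_{t+1}\}=(1-\delta)E\{s_t\}+\delta a_t,\qquad E\{s_0\}=0.$$
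Always choosing $+1$ is therefore truly optimal. Always choosing $a$ has value
$$a\sum_{t\ge1}\gamma^{t-1}\big(1-(1-\delta)^t\big)=\frac{a\,\delta}{(1-\gamma)(1-\gamma+\gamma\delta)}.$$
Consequently,
$$V^{\mu^*}-V^{\hat\mu^*}=\frac{2\delta}{(1-\gamma)(1-\gamma+\gamma\delta)}.\tag{12}$$
As $\epsilon\to0$, the ratio of (12) to (11) tends to $2/(1+15\gamma)$, which exceeds one when $\gamma<1/15$. This proves Proposition 1. □

The failure does not depend on how ties are broken. Charging a small cost $\kappa>0$ for action $+1$ makes $\hat\mu^*$ the only quasi-optimal policy, and changes both sides of (5) by only $O(\kappa)$.
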